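# Delta Hedging with Random and Path-Dependent Lipschitz Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a finite-dimensional Itô process with an arbitrary adapted, possibly degenerate, volatility matrix $\sigma$. Let $g(t,x)$ be a random function that is locally Lipschitz in $x$. Suppose that $g(t,\cdot)$ can be forecast at time $t-\delta$ with a locally uniform error of order $\sqrt\delta\,\eta(\delta)$, where $\eta$ is nondecreasing. We prove that if $\int_0\eta(\delta)\,d\delta/\delta<\infty$, then almost surely, for almost every $t$, the function $g(t,\cdot)$ is differentiable at $X_t$ along the range of $\sigma_t$. Whenever the integral diverges, the assertion fails even for one-dimensional Brownian motion. In particular, a path functional that is Lipschitz in the present state and in an $L^p$ norm of the past, $p<\infty$, has a Dupire derivative in the directions of the noise almost everywhere along every such process. If the functional represents a wealth process, this derivative is the hedge. The proof rests on an integration by parts inequality that requires no Malliavin differentiability. As an application we obtain the optimal portfolio in the Black–Scholes market under downside constraints that are Lipschitz functionals of the path of an index.

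KEY WORDS: delta hedging, Dupire derivative, Rademacher theorem, random field, integration by parts, downside constraint

## 1 Introduction

We study when a hedging portfolio can be found by differentiating a price. Suppose that a wealth process has the form $g(t,X_t)$. For a nonrandom $g$ of class $C^{1,2}$, Itô's rule identifies the portfolio with the gradient of $g$. Lakner & Nygren (2006) observed that downside constraints create kinks which make this smoothness hard to verify. They turned instead to the Clark–Ocone formula of Ocone & Karatzas (1991). That formula also covers path-dependent claims, but it requires the claim to be Malliavin differentiable.

We show that one can do without both requirements. The volatility of $X$ will be merely adapted, and the price function $g$ will be merely Lipschitz in $x$. Moreover, $g$ will be *random*, so that it may depend on the past of $X$ and on any other available information.

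The randomness of $g$ is the central difficulty. For a fixed function one can try to show that the law of $X_t$ does not charge the exceptional set. For a random function that set may follow the process, and conditioning on $g$ may determine $X_t$ completely. For instance, $g(t,x)=|x-W_t|$ is never differentiable at $W_t$.

Our main result, Theorem 4.1, determines how fast new randomness may enter $g$. If $g(t,\cdot)$ can be forecast a time $\delta$ in advance with error $O(\sqrt\delta\,\eta(\delta))$, where $\eta$ is nondecreasing, then almost everywhere differentiability along the noise is guaranteed exactly when $\eta$ satisfies Dini's condition.

Nonsmooth versions of Itô's rule for nonrandom functions have a long history. Krylov (1980) treats Sobolev functions of nondegenerate processes, Föllmer & Protter (2000) treat Brownian motion, and Gozzi & Russo (2006) assume a continuous gradient. The closest published result that we know is that of Lowther (2010), on nonrandom Lipschitz functions of one-dimensional semimartingales. He allows general jumps, whereas ours are of finite variation.

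For path functionals, the calculus of Dupire (2019) and Cont & Fournié (2013) identifies the hedge with a pointwise vertical derivative for functionals of class $\mathbb C^{1,2}$. Bouchard, Loeper & Tan (2022) lower the smoothness to $\mathbb C^{0,1}$, and Bouchard & Tan (2021) replace it by concavity and monotonicity in time. Here the existence of the derivative is part of the conclusion, and no regularity in time is needed.

Our tool is Theorem 3.1, an integration by parts inequality. A scale-by-scale expansion in conditional expectations, of the kind used in stochastic sewing (Lê 2020), is critical for this problem and loses a constant at every scale. We remove the loss by conditioning on one auxiliary random vector. It maximizes its covariance with a martingale, less a penalty for the information it carries about the past at each lag.

Several ingredients come from elsewhere. Conditional maximal covariance appears in Carlier, Chernozhukov & Galichon (2016), and its connection with martingales in Backhoff-Veraguas et al. (2020). For entropic penalties see Léonard (2014). The link between entropy and Fisher information is de Bruijn's (Stam 1959). Differentiating a Lipschitz function along curves of bounded variation is an idea of Ambrosio & Dal Maso (1990) and Alberti & Marchese (2016).

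Section 2 describes the model. Section 3 proves the integration by parts inequality. Section 4 contains the differentiability theorem and its converse. Section 5 applies it to hedging and to portfolio choice under path-dependent downside constraints. Section 6 has closing remarks, and two auxiliary propositions are proved in the Appendix.

## 2 The model

Fix a horizon $T$ and a filtered probability space satisfying the usual conditions. It carries a $d$-dimensional $(\mathcal F_t)$-Brownian motion $W$, which need not generate the filtration. An *Itô process* is an $\mathbb R^m$-valued process

$$X_t=A_t+\int_0^t\sigma_s\,dW_s .\tag{2.1}$$

Here $A$ is adapted, right-continuous and of finite variation, and $\sigma$ is progressively measurable with $\int_0^T|\sigma_s|^2ds<\infty$ a.s.

"Almost everywhere" refers to $dt\otimes P$. We write $\|\cdot\|$ for the $L^2$ norm of a random variable and $^*$ for transposition. In Sections 3, 4 and 7, $C$ denotes constants depending only on $d$ and $m$.

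A *rate* is a nondecreasing function $\eta:(0,T]\to(0,\infty)$. We put $\delta_k=2^{-k}T$ and $\eta_k=\eta(\delta_k)$ for $k\ge0$. Dini's condition $\int_0^T\eta(\delta)\,d\delta/\delta<\infty$ is equivalent to

$$\sum_{k\ge0}\eta_k<\infty .\tag{2.2}$$

A *field* is a jointly measurable real function $g(t,x,\omega)$ that is continuous in $x\in\mathbb R^m$. It is *locally Lipschitz* if it is so in $x$, with constants that may depend on $(t,\omega)$.

**Definition 2.1.** A field $g$ is *foreseeable at rate $\eta$* if there are fields $g_k$, called forecasts, such that:

(i) $g_k(t,x)$ is $\mathcal F_{(t-\delta_k)^+}$-measurable for all $t,x$;

(ii) for almost every $(t,\omega)$ and every $R$,
$$\sup_{|x|\le R}|g(t,x)-g_k(t,x)|=O\big(\sqrt{\delta_k}\,\eta_k\big)\qquad(k\to\infty).$$

The constant in (ii) may depend on $(t,\omega,R)$. No regularity of the forecasts in $t$ or $\omega$ is assumed.

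## 3 Integration by parts without Malliavin differentiability

### 3.1 An auxiliary optimization problem

Let $\mathcal A_0\supset\mathcal A_1\supset\dots\supset\mathcal A_n$ be $\sigma$-fields, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^m$. A *randomization* is an $\mathcal A_0\otimes\mathcal B(\mathbb R^m)$-measurable function $p\ge0$ with $\int p(\omega,z)\,\gamma(dz)=1$ a.s.

A randomization defines an extension $\hat P=p\cdot(P\otimes\gamma)$ of $P$ to $\Omega\times\mathbb R^m$. We denote the second coordinate by $Z$, and take norms on this space under $\hat P$. Set

$$p_l(z)=E[p(z)\mid\mathcal A_l],\qquad \mathrm{Ent}_l=E\int p_l\log p_l\,d\gamma .$$

By Jensen's inequality, $\mathrm{Ent}_0\ge\dots\ge\mathrm{Ent}_n\ge0$. Given a random vector $Y$ and weights $\lambda_l>0$, we maximize

$$J(p)=\hat E[Z\cdot Y]-\sum_{l=0}^n\lambda_l\,\mathrm{Ent}_l\tag{3.1}$$

over randomizations with $\mathrm{Ent}_0<\infty$. Write $\Lambda_l=\lambda_0+\dots+\lambda_l$.

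**Proposition 3.1.** *Let $Y$ be bounded and $\mathcal A_0$-measurable with $\|Y\|\le1$. Suppose that $\Lambda_l\ge\frac14\big(\frac{l+1}{n+1}\big)^2$ for all $l$. Then $J$ has a strictly positive maximizer $p$, and $0\le J(p)\le C$. For this maximizer, with $\hat Y_l=\hat E[Y\mid\mathcal A_l,Z]$,*

$$\mathrm{Ent}_l\le C+m\log\frac{n+1}{l+1},\qquad 0\le l\le n,\tag{3.2}$$

$$\sum_{l=1}^n\frac{\|\hat Y_{l-1}-\hat Y_l\|^2}{\Lambda_{l-1}}\le C .\tag{3.3}$$

*Proof.* This is given in Section 7. □

### 3.2 The inequality

Let $(\mathbb M,\rho)$ be a separable metric space. A *test function* is a bounded function $F(w,y,a)$ on $\mathbb R^d\times\mathbb R^m\times\mathbb M$ such that $\nabla_wF$ is bounded and continuous, and

$$|F(w,y,a)-F(w,y',a')|\le|y-y'|+\rho(a,a').$$

**Theorem 3.1.** *Let $Y$ be an $\mathbb R^m$-valued square-integrable martingale with $Y_0=0$, and let $\eta$ satisfy (2.2). For each $t$ let $\xi_t$ and $\xi^k_t$, $k\ge0$, be $\mathbb M$-valued random variables such that $\xi_t^k$ is $\mathcal F_{(t-\delta_k)^+}$-measurable and*

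$$\|\rho(\xi_t,\xi_t^k)\|\le\sqrt{\delta_k}\,\eta_k .$$

*Then there is a Borel function $c:(0,T]\to[0,\infty]$ such that, for every $t$ and every test function $F$,*

$$\Big|E\Big[\nabla_wF(W_t,Y_t,\xi_t)-F(W_t,Y_t,\xi_t)\frac{W_t}t\Big]\Big|\le c(t),\tag{3.4}$$

*and*

$$\int_0^Tc(t)\,dt\le C\Big(\sqrt T\,\|Y_T\|+T\sum_{k\ge0}\eta_k\Big).\tag{3.5}$$

When $\xi$ is absent and $Y_t\in\mathbb D_{1,1}$, Malliavin's formula gives (3.4) with a bound involving $DY_t$. The bound (3.5) involves no derivative of $Y$ or $\xi$.

*Proof.* It suffices to construct $c$ on $(T/2,T]$ and bound its integral there by the right side of (3.5). The result for the horizons $2^{-i}T$ can then be summed over $i$.

By Brownian scaling, and after multiplying $Y$ and $\rho$ by a common constant, we may assume that $T=1$, $\|Y_1\|\le1$ and $\sum\eta_k\le1$. We must then obtain $\int_{1/2}^1c\le C$. We may also assume that $Y$ is bounded: approximate it in $L^2$ by bounded martingales, take the lower limit of the functions $c$, and use Fatou's lemma.

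*Step 1: the weights.* Fix an even $N\ge2$ and let $n=2^N$. Define

$$a_0=1,\qquad a_{k+1}=\max\{a_k/2,\ \eta_{k+1},\ 1/N\},\qquad r_k^2=2^{-k}a_k .$$

The sequence $a_k$ is nonincreasing, and

$$a_k\ge\max\{2^{-k},\eta_k,1/N\},\qquad\sum_{k=0}^Na_k\le6,\qquad 2r_{k+1}^2\le r_k^2\le4r_{k+1}^2 .$$

Let $l_k=2^{N-k}$. Put $\lambda_l=a_k/n$ for $l_k/2<l\le l_k$, $0\le k\le N$, and put $\lambda_0=\lambda_1$. These weights are nondecreasing. They satisfy $\lambda_l\ge\max(l,1)/n^2$, so Proposition 3.1 applies to them. Also

$$\sum_{l=1}^n\frac{\lambda_l}l\le\frac6n .\tag{3.6}$$

For $0\le j<n$ and $t\in[j/n,(j+1)/n]$, set

$$\tau_l=\frac{(j+1-l)^+}n,\qquad\mathcal A_0=\mathcal F_t,\qquad\mathcal A_l=\mathcal F_{\tau_l}\vee\sigma(W_t)\quad(1\le l\le n).$$

Let $M_j(t)\in[0,C]$ be the maximum of (3.1) for these $\sigma$-fields and the vector $Y_t$.

*Step 2: growth between grid points.* Let $j/n\le t<u\le(j+1)/n$, and let $p$ be the maximizer at time $t$. We use $p$ as a competitor at time $u$. This leaves $\mathrm{Ent}_0$ unchanged. Since $Y$ is a martingale, $\hat E[Z\cdot Y_u]=\hat E[Z\cdot Y_t]$.

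For $l\ge1$ the density $p_l$ is replaced by $q_l=E[p\mid\mathcal F_{\tau_l},W_u]$, so $\mathrm{Ent}_l$ decreases by $\hat E\log(p_l/q_l)$. Put

$$S=\frac{W_u-W_t}{u-t},\qquad S_l=\hat E[S\mid\mathcal F_{\tau_l},W_u,Z],\qquad D=S-\frac{W_u-W_{\tau_l}}{u-\tau_l}.$$

Under $P$, the vector $D$ is centered Gaussian, independent of $\mathcal F_{\tau_l}\vee\sigma(W_u)$, with covariance at most $(u-t)^{-1}$ times the identity. Since $W_u-W_t$ is independent of $\mathcal F_t$, we also have $p_l=E[p\mid\mathcal F_{\tau_l},W_t,W_u]$. Hence every $\mathcal F_{\tau_l}\vee\sigma(W_u,Z)$-measurable vector $V$ satisfies

$$\hat E\Big[\frac{q_l}{p_l}e^{V\cdot D-|V|^2/(2(u-t))}\Big]=E\int q_l\,e^{V\cdot D-|V|^2/(2(u-t))}\,d\gamma\le1 .$$

Take $V=(u-t)\hat E[D\mid\mathcal F_{\tau_l},W_u,Z]$ and apply Jensen's inequality. This gives

$$\hat E\log\frac{p_l}{q_l}\ge\frac{\|V\|^2}{2(u-t)}=\frac{u-t}2\Big(\|S_l\|^2-\frac d{u-\tau_l}\Big).$$

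Consequently

$$\sum_{l=1}^n\lambda_l\Big(\|S_l\|^2-\frac d{u-\tau_l}\Big)\le2\,\frac{M_j(u)-M_j(t)}{u-t},\tag{3.7}$$

and every summand is nonnegative. In particular $M_j$ is nondecreasing.

*Step 3: loss at grid points.* At $t=(j+1)/n$, passing from $j$ to $j+1$ replaces $\mathcal A_l$ by $\mathcal A_{l-1}$ for $l\ge1$. Using the old maximizer as a competitor, we get

$$M_j(t)-M_{j+1}(t)\le\sum_{l=1}^n\lambda_l(\mathrm{Ent}_{l-1}-\mathrm{Ent}_l)\le\lambda_1\mathrm{Ent}_0+\sum_{l=1}^{n-1}(\lambda_{l+1}-\lambda_l)\mathrm{Ent}_l .$$

The coefficients on the right are nonnegative. Insert (3.2) and sum by parts again. By (3.6), the result is at most

$$C\lambda_n+m\sum_{l=1}^n\lambda_l\log\frac{l+1}l\le\frac Cn .$$

The total loss over all grid points is therefore at most $C$. Let $\dot M_N(t)$ denote the derivative of $M_j$ on $(j/n,(j+1)/n)$. Since $0\le M_j\le C$, we conclude that

$$\int_0^1\dot M_N(t)\,dt\le C .\tag{3.8}$$

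*Step 4: two square sums.* Fix $t\in(j/n,(j+1)/n)$ with $t>1/2$ at which $\dot M_N(t)$ exists and is finite. We keep the notation of Step 2.

For $l\ge2$ we have $u-\tau_l\ge l/(2n)$. Thus (3.6) and (3.7) bound the upper limit of $\sum_{l\ge2}\lambda_l\|S_l\|^2$, as $u\downarrow t$, by $2\dot M_N(t)+12d$. The norm $\|S_l\|$ is nonincreasing in $l$. For $k<N$, the block $l_k/2<l\le l_k$ has total weight $r_k^2/2$. Hence

$$\limsup_{u\downarrow t}\sum_{k=0}^{N-1}r_k^2\|S_{l_k}\|^2\le C\big(1+\dot M_N(t)\big).\tag{3.9}$$

Next let $e_k=\|Y_t-\hat Y_{l_k}\|$. By orthogonality, $e_k^2=\sum_{l=1}^{l_k}\|\hat Y_{l-1}-\hat Y_l\|^2$. If $l$ lies in the $i$th block, then $\Lambda_{l-1}\le l\lambda_l\le r_i^2$, and so

$$\sum_{k:\,l_k\ge l}r_k^{-2}\le2r_i^{-2}\le2/\Lambda_{l-1}.$$

Now (3.3) gives

$$\sum_{k=0}^{N-1}\frac{e_k^2}{r_k^2}\le C .\tag{3.10}$$

Introduce the increasing $\sigma$-fields

$$\mathcal B_{-1}=\mathcal F_0\vee\sigma(W_u),\qquad\mathcal B_k=\mathcal F_{\tau_{l_k}}\vee\sigma(W_u,Z)\quad(0\le k<N).$$

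Note that $\mathcal B_k\supset\mathcal F_{(t-2^{-k})^+}$. We also have

$$\limsup_{u\downarrow t}\|Y_t-\hat E[Y_t\mid\mathcal B_k]\|\le e_k .\tag{3.11}$$

Indeed, $\hat Y_{l_k}$ is an $L^2$ limit of finite sums of terms $U\chi(W_t)$, where $U$ is bounded and $\mathcal F_{\tau_{l_k}}\vee\sigma(Z)$-measurable and $\chi$ is bounded and continuous. For each such term, $U\chi(W_u)\to U\chi(W_t)$ in $L^2$.

*Step 5: the expansion.* Given a test function $F$, average it over many lags:

$$f=\frac2N\sum_{i=N/2}^{N-1}F(W_u,Y_{t-2^{-i}},\xi_t^i),\qquad f_k=\hat E[f\mid\mathcal B_k].$$

Then $f=f_{N-1}$, and $E[S\mid\mathcal B_{-1}]=W_u/u$. Therefore

$$\Big|E\Big[f\Big(S-\frac{W_u}u\Big)\Big]\Big|=\Big|\sum_{k=-1}^{N-2}\hat E\big[(f_{k+1}-f_k)S_{l_{k+1}}\big]\Big|\le\sum_{k=-1}^{N-2}\|f-f_k\|\,\|S_{l_{k+1}}\| .\tag{3.12}$$

Comparison with $F(W_u,0,\xi_t^0)$ gives $\|f-f_{-1}\|\le3$. For $k\ge0$, the terms of $f$ with $i\le k$ are $\mathcal B_k$-measurable. We compare the other terms with $F(W_u,\hat E[Y_t\mid\mathcal B_k],\xi_t^k)$. Put

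$$y_N(t)=\sup_{i\ge N/2}2^{i/2}\|Y_t-Y_{t-2^{-i}}\| .$$

By (3.11),

$$\limsup_{u\downarrow t}\|f-f_k\|\le e_k+2^{-k/2}\Big(2\eta_k+\frac{5y_N(t)}N\Big)\le e_k+(2+5y_N(t))\,r_k\sqrt{a_k}.$$

Apply the Cauchy–Schwarz inequality with (3.9), (3.10) and $r_k\le2r_{k+1}$. The upper limit of (3.12) as $u\downarrow t$ is then at most

$$C\,(1+y_N(t))\,\big(1+\dot M_N(t)\big)^{1/2}.\tag{3.13}$$

Gaussian integration by parts in $W_u-W_t$ shows that $E[fS]$ is the average over $i$ of $E\,\nabla_wF(W_u,Y_{t-2^{-i}},\xi^i_t)$. So (3.13) bounds the norm of

$$\frac2N\sum_{i=N/2}^{N-1}E\Big[\nabla_wF(W_t,Y_{t-2^{-i}},\xi_t^i)-F(W_t,Y_{t-2^{-i}},\xi_t^i)\frac{W_t}t\Big].$$

Finally let $N\to\infty$, and put $v(t)=E|Y_t|^2$. For almost every $t$ we have $y_N(t)\to\sqrt{v'(t)}$ and $(Y_{t-2^{-i}},\xi^i_t)\to(Y_t,\xi_t)$ in probability. Hence (3.4) holds with

$$c(t)=C\big(1+\sqrt{v'(t)}\big)\big(1+\liminf_N\dot M_N(t)\big)^{1/2},$$

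outside a null set that does not depend on $F$. On that set we put $c=\infty$. By (3.8), Fatou's lemma and the Cauchy–Schwarz inequality, $\int_{1/2}^1c\le C$. □

## 4 Differentiability of random Lipschitz functions along an Itô process

Let $\mathbb L$ be the set of 1-Lipschitz functions $\phi:\mathbb R^m\to[-1,1]$ that vanish at infinity. With the uniform distance $\rho$ it is a bounded Polish space. We write $\phi^{(n)}$ for the convolution of $\phi$ with a standard mollifier of radius $1/n$. We write $D^+_v\phi(x)$ and $D_v^-\phi(x)$ for the upper and lower limits of $(\phi(x+hv)-\phi(x))/h$ as $h\to0$.

**Proposition 4.1.** *Let $G$ have the law of $W_t$, and let $\Gamma$ be a random element of $\mathbb L$. Suppose that*

$$\big|E[\nabla_wF(G,\Gamma)-F(G,\Gamma)G/t]\big|\le c$$

*for every test function $F(w,\phi)$ on $\mathbb R^d\times\mathbb L$. Let $B$ be an $m\times d$ matrix, $e$ a unit vector and $\vartheta$ a random variable with $|\vartheta|\le1$. Then, for either sign,*

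$$\limsup_{n\to\infty}\Big|E\,\vartheta\big[Be\cdot\nabla\Gamma^{(n)}(BG)-D^\pm_{Be}\Gamma(BG)\big]\Big|\le2c .$$

*Proof.* This is given in Section 7. □

We can now state the main result.

**Theorem 4.1.** *Let $\eta$ be a rate.*

*(a) Suppose that $\eta$ satisfies Dini's condition (2.2). Let $X$ be an Itô process, and let $g$ be a locally Lipschitz field that is foreseeable at rate $\eta$. Then for almost every $(t,\omega)$ there is a vector $H_t\in\mathbb R^d$ such that*

$$g(t,X_t+\sigma_th)=g(t,X_t)+H_t\cdot h+o(|h|)\qquad(h\to0).\tag{4.1}$$

*(b) Suppose that (2.2) fails, and let $d=m=1$. Then there is a field $g$, 1-Lipschitz in $x$ and foreseeable at rate $\eta$, such that for every $t>0$ the function $g(t,\cdot)$ is almost surely not differentiable at $W_t$.*

*Proof of (a). Step 1: reductions.* Enlarging $\eta$, we may assume that $\eta(\delta)\ge\sqrt\delta$. A function of finite variation is differentiable at almost every point. Hence $g(t,x+A_t)$ is foreseeable at rate $\eta$, with forecasts $g_k(t,x+A_{(t-\delta_k)^+})$. We may therefore assume that $A=0$.

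By stopping, we may assume that $E\int_0^T|\sigma|^2dt<\infty$. After multiplying by a smooth cutoff, we may assume that $g$ and all $g_k$ vanish for $|x|\ge R$.

Put $\varepsilon_k=\sqrt{\delta_k}\eta_k$. For an integer $L$, let $\mathcal D_L$ be the set of $(t,\omega)$ for which $g$ is $L$-Lipschitz and $\sup_x|g-g_k|\le L\varepsilon_k$ for all $k$. The union of these sets has full measure.

Let $\Pi\phi$ be the function $\inf_y(\phi(y)+L|x-y|)$, truncated at the levels $\pm L(R-|x|)^+$. The map $\Pi$ does not increase uniform distances. It fixes every $L$-Lipschitz function that vanishes for $|x|\ge R$. Define $\tilde g_0=\Pi g_0$ and

$$\tilde g_{k+1}=\begin{cases}\Pi g_{k+1},&\text{if }\sup_x|\Pi g_{k+1}-\tilde g_k|\le2L\varepsilon_k,\\ \tilde g_k,&\text{otherwise.}\end{cases}$$

These fields satisfy condition (i) of Definition 2.1. They converge to a field $\tilde g$ with $|\tilde g-\tilde g_k|\le7L\varepsilon_k$, and $\tilde g=g$ on $\mathcal D_L$. After dividing by $L(1+R)$, we may thus assume that for all $(t,\omega)$

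$$g(t,\cdot),\ g_k(t,\cdot)\in\mathbb L,\qquad\rho\big(g(t,\cdot),g_k(t,\cdot)\big)\le7\sqrt{\delta_k}\,\eta_k .$$

*Step 2: short windows.* Fix $\varepsilon>0$. Choose an adapted dyadic step process $\bar\sigma$ with finitely many values such that $E\int_0^T|\sigma-\bar\sigma|^2dt\le\varepsilon^2$. For all large $i$, it is constant in time on each window $[s,s+\delta_i)$ with $s\in\delta_i\mathbb Z$. On such a window put

$$Y_t=\int_s^t(\sigma-\bar\sigma)\,dW,\qquad\xi_t=g(t,X_s+\cdot),\qquad\Gamma_t=\xi_t(Y_t+\cdot).$$

Then

$$\Gamma_t\big(\bar\sigma_s(W_t-W_s)+x\big)=g(t,X_t+x).$$

Condition on a value $B$ of $\bar\sigma_s$. Apply Theorem 3.1 on the window, with the Brownian motion $W_t-W_s$ and the forecasts $\xi_t^k=g_{i+k}(t,X_s+\cdot)$. The map $(y,\phi)\mapsto\phi(y+\cdot)$ is 1-Lipschitz in each variable. So (3.4) supplies the hypothesis of Proposition 4.1 for the pair $(W_t-W_s,\Gamma_t)$.

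Let $e$ be a unit vector, and let $\vartheta$ be a measurable process with $|\vartheta|\le1$. We apply Proposition 4.1, integrate in $t$ using Fatou's lemma for bounded functions, average over $B$ and sum over the windows. Replacing the direction $\bar\sigma_te$ by $\sigma_te$ changes each derivative by at most $|\sigma_t-\bar\sigma_t|$. By (3.5) and the Cauchy–Schwarz inequality we obtain

$$\limsup_n\Big|E\int_0^T\vartheta_t\big[\sigma_te\cdot\nabla g^{(n)}(t,X_t)-D^\pm_{\sigma_te}g(t,X_t)\big]dt\Big|\le C\Big(\sqrt T\varepsilon+T\sum_{k\ge i}\eta_k\Big).$$

Letting $i\to\infty$ and then $\varepsilon\to0$, we see that the left side vanishes.

*Step 3: linearity.* The sequence $\sigma_t^*\nabla g^{(n)}(t,X_t)$ is bounded in $L^2(dt\otimes P)$. Let $H$ be a weak limit point. Step 2 shows that

$$D^+_{\sigma_te}g(t,X_t)=D^-_{\sigma_te}g(t,X_t)=H_t\cdot e$$

almost everywhere, simultaneously for a countable dense set of unit vectors $e$. The difference quotients are uniformly Lipschitz in $e$, so they converge uniformly on the sphere. This is (4.1). □

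*Proof of (b).* Choose finite blocks of integers $K_1<K_2<\cdots$ such that, with $h_i=\sqrt{\delta_{\max K_i}}$,

$$\sum_{k\in K_i}\eta_k\ge6,\qquad\sum_{k\ge\min K_{i+1}}4\sqrt{\delta_k}\,\eta_k\le\frac{h_i}2 .$$

This is possible because $\sum\eta_k=\infty$. Let $\epsilon_k=(-1)^i$ for $k\in K_i$, and $\epsilon_k=0$ outside the blocks. Starting from $b_{-1}=0$, let $b_k(t,x)$ be the truncation to $[-1,1]$ of

$$b_{k-1}(t,x)+\epsilon_k\eta_k\,\mathbf 1\{|x-W_{(t-\delta_k)^+}|\le2\sqrt{\delta_k}\}.$$

Then $\int|b_k-b_{k-1}|\,dx\le4\sqrt{\delta_k}\eta_k$. Hence the fields $g_k(t,x)=\int_{-\infty}^xb_k(t,y)\,dy$ converge to a 1-Lipschitz field $g$, and $|g-g_k|\le10\sqrt{\delta_k}\eta_k$. So $g$ is foreseeable at rate $\eta$.

Fix $t>0$. For large $i$ consider the event

$$E_i=\Big\{\sum_{k\in K_i}\eta_k\,\mathbf 1\{|W_t-W_{t-\delta_k}|\le\sqrt{\delta_k}\}\ge2\Big\}.$$

Each indicator has mean greater than $2/3$. Their weighted average is therefore at least $1/3$ with probability at least $1/2$, and so $P(E_i)\ge1/2$. Apply Blumenthal's zero-one law to $s\mapsto W_t-W_{t-s}$. It shows that almost surely $E_i$ occurs for infinitely many even $i$ and for infinitely many odd $i$.

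On $E_i$ we have $b_{\max K_i}=(-1)^i$ throughout $[W_t,W_t+h_i]$. By the choice of the later blocks,

$$\Big|\frac{g(t,W_t+h_i)-g(t,W_t)}{h_i}-(-1)^i\Big|\le\frac12 .$$

The difference quotients therefore have no limit. □

Theorem 4.1 applies directly to adapted fields that are Hölder continuous in time with exponent above $1/2$, locally uniformly in $x$. It also reaches fields that are rougher in time, provided their time increments have some regularity in space.

**Corollary 4.1.** *Let $0\le\alpha\le1$ and $\alpha+2\beta>1$. Let $g$ be an adapted, locally Lipschitz field such that, on every ball and with a random constant,*

$$|g(t,\cdot)-g(s,\cdot)|_{C^\alpha}=O(|t-s|^\beta).$$

*Then (4.1) holds almost everywhere for every Itô process.*

*Proof.* After a cutoff, $g$ has compact support in $x$. Choose $\kappa>1/2$ with $\beta>\kappa(1-\alpha)$, and let $P_k$ denote mollification at radius $\delta_k^\kappa$. Set

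$$\tilde g(t)=P_0g(0)+\sum_{k\ge0}(P_{k+1}-P_k)\,g((t-\delta_k)^+).$$

The function $(P_{k+1}-P_k)\big(g(t)-g((t-\delta_k)^+)\big)$ is $O(\delta_k^{\beta+\kappa\alpha})$, and its gradient is $O(\delta_k^{\beta-\kappa(1-\alpha)})$. Both bounds are summable. Hence $g(t)-\tilde g(t)$ is continuously differentiable, and $\tilde g$ is locally Lipschitz.

Since $g(t)$ is Lipschitz and $\beta+\kappa\alpha>\kappa$, the $k$th term of the series for $\tilde g$ is $O(\delta_k^\kappa)$. Its partial sums are therefore forecasts at rate $\eta(\delta)=\delta^{\kappa-1/2}$. Apply Theorem 4.1(a) to $\tilde g$. □

**Remark 4.1.** The field $|x-W_t|$ satisfies the Hölder bound whenever $\alpha+2\beta<1$, so the threshold in Corollary 4.1 cannot be lowered. The restriction to the range of $\sigma_t$ is also needed: take $X=(W,0)$ and $g=|x_2|$.

## 5 Delta hedging of path-dependent claims

We first identify the derivative with the hedge.

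**Proposition 5.1.** *Under the assumptions of Theorem 4.1(a), suppose that $g(t,X_t)=V_t$ almost everywhere, where $V$ is a real Itô process with martingale part $\int\psi\cdot dW$. Then (4.1) holds almost everywhere with $H=\psi$.*

*Proof.* Apply Theorem 4.1(a) to the Itô process $(X,V)$ and the field $|v-g(t,x)|$. Almost everywhere, the function

$$h\mapsto|V_t+\psi_t\cdot h-g(t,X_t+\sigma_th)|$$

is differentiable at $0$. It is nonnegative and vanishes at $0$, so it is $o(|h|)$. □

Write $X^t=X\mathbf 1_{[0,t]}$ for the past of $X$. Dupire's vertical derivative varies the present state while keeping the past fixed.

**Theorem 5.1.** *Let $1\le p<\infty$. Let $\Psi(t,x,\mathbf x)$ be a Borel function on $[0,T]\times\mathbb R^m\times L^p([0,T];\mathbb R^m)$ which, for each $t$, is Lipschitz in $(x,\mathbf x)$ on bounded sets. Then for every Itô process $X$ the derivative*

$$H_t=\nabla_h\Psi(t,X_t+\sigma_th,X^t)\big|_{h=0}$$

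*exists almost everywhere. If $\Psi(t,X_t,X^t)$ agrees almost everywhere with an Itô process, the martingale part of that process is $\int H\cdot dW$.*

*Proof.* Put

$$g(t,x)=\Psi(t,x,X^t),\qquad g_k(t,x)=\Psi\big(t,x,X_{\cdot\wedge(t-\delta_k)^+}\mathbf 1_{[0,t]}\big).$$

Locally uniformly in $x$, the forecast error is at most a constant times $\delta_k^{1/p}$ times the oscillation of $X$ on $[t-\delta_k,t]$.

For almost every $(t,\omega)$, both $\int_{t-\delta}^t|\sigma|^2ds$ and the variation of $A$ on $[t-\delta,t]$ are $O(\delta)$. Each coordinate of $\int\sigma\,dW$ is a time-changed Brownian motion. By the Hölder continuity of Brownian paths, the oscillation is $O(\delta_k^{1/2-1/(2p)})$.

Thus $g$ is foreseeable at rate $\eta(\delta)=\delta^{1/(2p)}$. Theorem 4.1(a) and Proposition 5.1 apply. □

### 5.1 The optimal portfolio under path-dependent downside constraints

Consider the market of Lakner & Nygren (2006). The filtration is generated by $W$. The interest rate $r$, the invertible volatility matrix $\Sigma$ and the market price of risk $\theta$ are constant. Put

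$$\tilde W_t=W_t+\theta t,\qquad\zeta_t=\exp\{-rt-\theta\cdot W_t-|\theta|^2t/2\},$$

and let $\tilde E$ denote expectation under the measure that makes $\tilde W$ a Brownian motion. A portfolio $\pi$ and a consumption rate $c$ generate the wealth

$$dV_t=(rV_t-c_t)\,dt+\pi_t^*\Sigma\,d\tilde W_t,\qquad V_0=v,$$

which is required to be bounded below.

The investor's liabilities are tied to an $\mathbb R^q$-valued index

$$dQ^i_t=\mu_i(t,Q_t)\,dt+\nu_i(t,Q^i_t)\cdot d\tilde W_t .$$

The coefficients are continuous. Uniformly in $t$, the drift $\mu$ is Lipschitz in the state and each $\nu_i$ is Hölder continuous of order $1/2$. The matrix $\nu$ with rows $\nu_i$ may degenerate. The argument of Yamada & Watanabe (1971), applied to each coordinate, gives a unique strong solution $Q^{t,y}$ from every initial point $(t,y)$, together with the estimate

$$\tilde E|Q^{t,y}_s-Q^{t,y'}_s|\le\text{const}\cdot|y-y'| .\tag{5.1}$$

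The investor maximizes $E[\int_0^TU_1(t,c_t)\,dt+U_2(V_T)]$ subject to

$$c_t\ge R_t:=R(t,Q_t,Q^t),\qquad V_T\ge K_T:=K(Q_T,Q^T).$$

We make the following assumptions.

- The floors $R$ and $K$ are Borel, bounded below by a positive constant, and Lipschitz on $\mathbb R^q\times L^1$ uniformly in $t$. The function $R(\cdot,0,0)$ is bounded.
- The utilities are jointly continuous. In the money variable they are strictly increasing, strictly concave and $C^1$ on $(0,\infty)$, with derivatives vanishing at infinity.
- The inverse marginal utilities $I_1(t,z)$ and $I_2(z)$, extended by zero, are locally Lipschitz in $z$. They satisfy $I_j+|\partial_zI_j|\le\text{const}\cdot(1+z^{-a})$ for some $a>0$.
- The initial wealth satisfies $v>v_0:=\tilde E[\int_0^Te^{-rt}R_t\,dt+e^{-rT}K_T]$.

Given $(t,y,\mathbf y)$, let $R^{t,y,\mathbf y}_s$ and $K^{t,y,\mathbf y}_T$ be the floors along the path that equals $\mathbf y$ before $t$ and $Q^{t,y}$ from $t$ on. Define

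$$\Psi(t,z,y,\mathbf y)=\tilde E\Big[\int_t^Te^{-r(s-t)}\Big(I_1\big(s,z\tfrac{\zeta_s}{\zeta_t}\big)\vee R^{t,y,\mathbf y}_s\Big)ds+e^{-r(T-t)}\Big(I_2\big(z\tfrac{\zeta_T}{\zeta_t}\big)\vee K_T^{t,y,\mathbf y}\Big)\Big].$$

**Theorem 5.2.** *There is $z_0>0$ with $\Psi(0,z_0,Q_0,0)=v$. The optimal consumption and terminal wealth are*

$$\hat c_t=I_1(t,z_0\zeta_t)\vee R_t,\qquad\hat V_T=I_2(z_0\zeta_T)\vee K_T .$$

*The optimal portfolio is*

$$\hat\pi_t=(\Sigma^*)^{-1}\,\nabla_h\Psi\big(t,\ z_0\zeta_te^{-\theta\cdot h},\ Q_t+\nu(t,Q_t)h,\ Q^t\big)\Big|_{h=0},\tag{5.2}$$

*and the derivative exists almost everywhere.*

*Proof.* The optimal plan comes from the martingale method of Cox & Huang (1989). The function $\Psi(0,\cdot,Q_0,0)$ is continuous. It tends to $\infty$ at $0$ and to $v_0$ at infinity, so $z_0$ exists. By martingale representation, some portfolio $\hat\pi$ finances $(\hat c,\hat V_T)$ from the initial wealth $v$.

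The value $\hat c_t$ maximizes $U_1(t,c)-z_0\zeta_tc$ over $c\ge R_t$, and $\hat V_T$ has the analogous property. Every feasible plan satisfies $E[\int_0^T\zeta_tc_t\,dt+\zeta_TV_T]\le v$, with equality for $(\hat c,\hat V_T)$. This proves optimality.

By the Markov property of $(\zeta,Q)$, the optimal wealth is $\hat V_t=\Psi(t,z_0\zeta_t,Q_t,Q^t)$. The maximum of two numbers is 1-Lipschitz in each of them. Hence (5.1) shows that $\Psi$ is Lipschitz in $(y,\mathbf y)\in\mathbb R^q\times L^1$, uniformly in $z$. The bound on $\partial_zI_j$ and the finiteness of all moments of $\zeta$ show that $\Psi$ is locally Lipschitz in $\log z$, uniformly in $(y,\mathbf y)$.

Apply Theorem 5.1 to $X=(\log(z_0\zeta),Q)$. The martingale part of $\hat V$ is $\int\Sigma^*\hat\pi\cdot dW$, which gives (5.2). □

**Example 5.1.** Let $Q$ be a scalar wage index, and let a pension be based on the best $T_0$ years of a career:

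$$K_T=k_0\vee\sup\Big\{\frac1{T_0}\int_BQ_s\,ds:\ B\subset[0,T],\ |B|=T_0\Big\},\qquad k_0>0 .$$

This floor is a nonlinear functional of the occupation measure of the index. It is Lipschitz in $L^1$ with constant $1/T_0$, so (5.2) applies. No condition on ties between the floor and the unconstrained plan is needed.

**Example 5.2.** Theorem 5.1 fails for $p=\infty$. On paths with left limits, the functional $|x-\mathbf x(t-)|$ is Lipschitz for the uniform norm, and along Brownian motion it becomes $|x-W_t|$. Dependence on running maxima is nevertheless allowed, since they have finite variation and can be added as coordinates of $X$.

## 6 Concluding remarks

For a locally Lipschitz random price function, the existence of the delta along an Itô process is guaranteed by a condition on how well the function can be forecast. Among monotone rates, Dini's condition is necessary and sufficient. Ellipticity, the Markov property and Malliavin differentiability play no role.

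The results give derivatives at almost every time and only in the directions of the noise. The constant in Theorem 3.1 depends on the dimension of the martingale, and we have not treated infinite-dimensional states such as forward rate curves. It would be useful to know which term structure models admit a similar inequality.

## 7 Appendix

**Proof of Proposition 3.1.** *Existence.* The entropy inequality, applied to $|z|^2/4$, gives

$$\|Z\|^2\le4\,\mathrm{Ent}_n+2m .\tag{7.1}$$

The randomization $p=1$ has $J=0$, and $\hat E[Z\cdot Y]\le\|Z\|$. So $\mathrm{Ent}_0$ and $\|Z\|$ are bounded along a maximizing sequence. The sequence is uniformly integrable, and a subsequence converges weakly in $L^1(P\otimes\gamma)$ to a randomization.

Along this subsequence the linear term converges, because $Y$ and $\|Z\|$ are bounded. Each $\mathrm{Ent}_l$ is convex and lower semicontinuous on $L^1$, hence weakly lower semicontinuous. Thus a maximizer $p$ exists.

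From $J(p)\ge0$ and $\Lambda_n\ge1/4$ we get $\mathrm{Ent}_n\le4\|Z\|$. With (7.1) this yields

$$0\le J(p)\le\hat E[Z\cdot Y]\le\|Z\|\le C .\tag{7.2}$$

*Positivity.* By convexity, for $0<\varepsilon<1$,

$$J((1-\varepsilon)p+\varepsilon)\ge(1-\varepsilon)J(p)+\lambda_0\,\varepsilon|\log\varepsilon|\,(P\otimes\gamma)(p=0).$$

Letting $\varepsilon\to0$ shows that $p>0$ a.e.

*Proof of (3.2).* Replace $Z$ by $\sqrt{1-\varepsilon}\,Z+\sqrt\varepsilon\,Z'$, where $Z'$ is an independent standard Gaussian vector and $0<\varepsilon\le1$. This Markov kernel preserves $\gamma$, so no $\mathrm{Ent}_i$ increases. By convexity and the formula for the relative entropy of two Gaussian laws, each new entropy is at most $\frac12(\|Z\|^2+m\log(1/\varepsilon))$. The linear term decreases by at most $\varepsilon\hat E[Z\cdot Y]$. Optimality of $p$ therefore gives

$$\Lambda_l\mathrm{Ent}_l\le\sum_{i\le l}\lambda_i\mathrm{Ent}_i\le\frac{\Lambda_l}2\Big(\|Z\|^2+m\log\frac1\varepsilon\Big)+\varepsilon\,\hat E[Z\cdot Y].$$

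Take $\varepsilon=\big(\frac{l+1}{n+1}\big)^2\le4\Lambda_l$ and use (7.2).

*Proof of (3.3).* Let $u$ be bounded and $\mathcal A_0\otimes\mathcal B(\mathbb R^m)$-measurable, with $\int up\,d\gamma=0$ a.s. Each $\log p_l$ is $\hat P$-integrable. Differentiating $J(p(1+\varepsilon u))$ at $\varepsilon=0$ gives

$$\hat E\Big[u\Big(Z\cdot Y-\sum_l\lambda_l\log p_l\Big)\Big]=0 .$$

Hence there is an $\mathcal A_0$-measurable $\phi$ such that

$$\sum_l\lambda_l\log p_l(z)=z\cdot Y-\phi\qquad P\otimes\gamma\text{-a.e.}\tag{7.3}$$

We check that this identity may be differentiated. Put $\psi_l=\Lambda_l\log p_l+\sum_{i>l}\lambda_i\log p_i$. Then $\psi_0=z\cdot Y-\phi$ and $\psi_{l-1}-\psi_l=\Lambda_{l-1}\log(p_{l-1}/p_l)$. It follows that

$$e^{\psi_l(z)/\Lambda_{l-1}}=E\big[e^{\psi_{l-1}(z)/\Lambda_{l-1}}\mid\mathcal A_l\big].$$

By induction, each $\psi_l$ has a version that is Lipschitz in $z$ with constant $\operatorname{ess\,sup}|Y|$. Starting from $\log p_n=\psi_n/\Lambda_n$, we see that every $\log p_l$ is Lipschitz in $z$ with a nonrandom constant. Since $\int p_l\,d\gamma=1$, both $p_l$ and $\nabla p_l$ are bounded by a nonrandom exponential function of $|z|$.

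Thus $\nabla p_l=E[\nabla p\mid\mathcal A_l]$. Equivalently, the bounded vectors $s_l=\nabla\log p_l(Z)$ satisfy $s_l=\hat E[s_0\mid\mathcal A_l,Z]$. By (7.3), $Y=\sum_l\lambda_ls_l$. Taking conditional expectations, we find

$$\hat Y_{l-1}-\hat Y_l=\Lambda_{l-1}(s_{l-1}-s_l),\qquad\hat Y_n=\Lambda_ns_n .$$

Orthogonality of martingale differences gives the first equality below, and Gaussian integration by parts gives the second:

$$\sum_{l=1}^n\frac{\|\hat Y_{l-1}-\hat Y_l\|^2}{\Lambda_{l-1}}+\frac{\|\hat Y_n\|^2}{\Lambda_n}=\hat E[Y\cdot s_0]=\hat E[Y\cdot Z].$$

Now (3.3) follows from (7.2). □

**Proof of Proposition 4.1.** We may assume that $c<\infty$. After conditioning, we may also assume that $\vartheta=\vartheta(G,\Gamma)$. Let $\varphi$ be the density of $G$, and let $\nu_w$ be the law of $\Gamma$ given $G=w$.

*Step 1: the conditional laws have bounded variation on lines.* Let $\mathcal W$ be the 1-Wasserstein distance between laws on $\mathbb L$. By separability and Kantorovich duality, there are 1-Lipschitz functions $f_1,f_2,\dots$ on $\mathbb L$ with

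$$\mathcal W(\nu,\nu')=\sup_i\Big|\int f_i\,d(\nu-\nu')\Big| .$$

Put $u_i(w)=\int f_i\,d\nu_w$. If $\chi_1,\dots,\chi_k\in C_c^1(\mathbb R^d)$ and $\sum|\chi_i|\le\varphi$, then $\sum_i\chi_i(w)f_i(\phi)/\varphi(w)$ is a test function. The hypothesis gives

$$\Big|\sum_{i\le k}\int u_i\,\partial_e\chi_i\,dw\Big|\le c .$$

So the derivative of $(u_1,\dots,u_k)$ in the direction $e$ is a measure. The integral of $\varphi$ against its variation, taken in the maximum norm, is at most $c$.

A directional variation is the integral of the variations along parallel lines (Ambrosio, Fusco & Pallara 2000, Section 3.11). Let $k\to\infty$. For almost every $w\perp e$ we obtain a locally finite measure $\mu_w$ on $\mathbb R$ such that

$$\mathcal W(\nu_{w+ae},\nu_{w+be})\le\mu_w((a,b])\tag{7.4}$$

for all $a<b$ outside a null set, and

$$\int_{e^\perp}\int\varphi(w+re)\,\mu_w(dr)\,dw\le c .\tag{7.5}$$

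Fix such a $w$. Taking right limits, we may assume that (7.4) holds for all $a<b$.

*Step 2: lifting to random curves.* We use the superposition principle for curves of bounded variation; compare Abedi, Li & Schultz (2024). Its proof in our case is short.

Glue optimal couplings of the consecutive laws $\nu_{w+re}$, $r\in2^{-i}\mathbb Z$, into a Markov chain. The marginals are fixed, so a subsequence of these chains converges in finite-dimensional distribution to a process $(\Gamma_r)$ indexed by the dyadic numbers. By (7.4), $E\rho(\Gamma_a,\Gamma_b)\le\mu_w((a,b])$. The paths therefore have locally finite variation.

Extend the paths by right limits. Then $\Gamma_r$ has law $\nu_{w+re}$ for every $r$, and the variation measure $\upsilon$ of the path satisfies $E\upsilon\le\mu_w$.

*Step 3: differentiation along a curve.* Put $v=Be$ and $x_r=B(w+re)$. For a fixed path let $\psi(r)=\Gamma_r(x_r)$. Then

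$$|\psi(b)-\psi(a)|\le|v|(b-a)+\upsilon((a,b]).$$

So the singular part of $d\psi$ is dominated by the singular part of $\upsilon$. Moreover,

$$\big|\psi(r+h)-\psi(r)-\big(\Gamma_r(x_r+hv)-\Gamma_r(x_r)\big)\big|\le\rho(\Gamma_{r+h},\Gamma_r).$$

Hence, for almost every $r$, the difference $|\psi'(r)-D_v^\pm\Gamma_r(x_r)|$ is at most the density of $\upsilon$ at $r$. Together these two facts give

$$\Big|\Gamma_b(x_b)-\Gamma_a(x_a)-\int_a^bD_v^\pm\Gamma_r(x_r)\,dr\Big|\le\upsilon((a,b]).$$

Mollification does not increase uniform distances, so the same bound holds for $\Gamma^{(n)}$. Also $\Gamma^{(n)}_r\to\Gamma_r$ uniformly. Consider the bounded functions

$$\beta_n(r)=v\cdot\nabla\Gamma_r^{(n)}(x_r)-D_v^\pm\Gamma_r(x_r).$$

Every weak$^*$ limit point $\beta$ of this sequence satisfies $|\int_a^b\beta\,dr|\le2\upsilon((a,b])$ for all $a<b$. That is, $|\beta|\,dr\le2\upsilon$. Therefore

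$$\limsup_n\Big|\int\vartheta(w+re,\Gamma_r)\,\beta_n(r)\,\varphi(w+re)\,dr\Big|\le2\int\varphi(w+re)\,\upsilon(dr).$$

Take expectations, using Fatou's lemma for bounded functions and $E\upsilon\le\mu_w$. We get

$$\limsup_n\Big|\iint\vartheta(w+re,\phi)\big[v\cdot\nabla\phi^{(n)}(x_r)-D_v^\pm\phi(x_r)\big]\,\nu_{w+re}(d\phi)\,\varphi(w+re)\,dr\Big|\le2\int\varphi(w+re)\,\mu_w(dr).$$

This inequality no longer involves the random curves. Integrate it over $w\perp e$, use Fatou's lemma once more, and apply (7.5). □
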